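\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{A Short Stability Proof for Linear Predictor-Based Output Feedback\\ with Time-Varying Delays and Approximate Prediction Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Predictor feedback for a time-varying input delay uses a prediction horizon that must usually be approximated. For linear plants whose input and measurement delays are bounded, bounded away from zero, and have derivatives uniformly below one, Bhan, Krsti\'c and Shi showed that an observer--predictor design remains globally exponentially stable when the horizon error is uniformly small. Their proof uses a transport PDE, a backstepping transformation and a Lyapunov functional. In this work, we prove their theorem from the variation of constants formula and one weighted supremum estimate, in the manner of Karafyllis and Krsti\'c. The proof covers the controller they analyze and a second causal implementation, and it gives a decay rate that does not depend on the sufficiently small error. It returns their estimate when the initial state history obeys the plant equation, as their proof implicitly requires. For other histories it gives one extra term, which an example shows cannot be dropped.
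\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A control signal that reaches the plant late should be computed from the state that the plant will have on its arrival. Predictor feedback carries out this idea, both for constant delays \cite{artstein} and for time-varying ones \cite{nihtila,krstic}. In the second case, the prediction horizon is found by inverting the map $t\mapsto t-D(t)$, and in practice the inversion is inexact.

Bhan, Krsti\'c and Shi \cite{bks} approximate the horizon by numerical integration or by a neural operator, and use it in an output-feedback law for plants with input and measurement delays. Their main result \cite[Theorem~4]{bks} is that a uniformly small horizon error preserves global exponential stability. Their proof, the only one we know of, occupies equations (34)--(83) of \cite{bks}. It represents the delay by a transport PDE, applies the backstepping transformation of \cite{krstic}, imports norm bounds for this transformation and its inverse, and balances the three parts of a Lyapunov functional. That functional measures the input history in $L^2$, so one must still pass to the supremum norm of the statement.

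The work closest in method to ours is that of Karafyllis and Krsti\'c \cite{kk}. They prove robustness of state predictor feedback around a constant nominal delay by a small-gain argument in exponentially weighted supremum norms, and we take this device from them. Lhachemi, Prieur and Shorten \cite{lps} carried it over to reaction--diffusion equations. Both papers derive a delay differential equation for a predictor state and then return to the original variables, and neither treats a time-varying horizon or an observer. The related choice of the current delay value as the horizon is studied in \cite{bmp}.

In this work, we apply the weighted estimate directly to the quantity that the theorem bounds. We never differentiate the predictor in time, and we use no result from the papers above. Our contributions are the following:
\begin{itemize}
\item \emph{We give a short, self-contained proof of \cite[Theorem~4]{bks}.} The plant is the nominal closed loop, driven by the gap between the applied input and the nominal feedback. This gap is at most a decaying observer error plus a small multiple of the size of the state, and the second part can be absorbed.

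\item \emph{The same proof gives more uniform conclusions.} Under the assumptions of \cite{bks}, any decay rate strictly below those of the nominal controller and observer is kept for all sufficiently small horizon errors. The constants do not depend on the bounds on the delay rates, and the approximate horizon may be discontinuous.

\item \emph{We make explicit two conventions that the theorem needs.} The proof in \cite{bks} uses a causal form of the approximate predictor and a state history that obeys the plant equation. Scalar examples show that the statement fails without either one. We cover arbitrary bounded histories through one additional term.
\end{itemize}

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the matrix norm it induces. The relation $a\lesssim b$ means $a\le cb$, where $c>0$ depends only on the matrices $A,B,C,K,L$, the delay bound $h$ and the rate $\lambda$ introduced below. In particular, $c$ never depends on time, on the solution, on $\hat\psi$ or on $\epsilon$.

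\section{Output-feedback control design}\label{sec:design}

We recall the setting of \cite{bks}. The plant is
\begin{align}
\dot Z(t)=AZ(t)+BU(\phi_1(t)),\qquad Y(t)=CZ(\phi_2(t)),\qquad t\ge0, \label{eq:plant}
\end{align}
with $Z\in\mathbb R^n$, $U\in\mathbb R^m$ and $\phi_i(t)=t-D_i(t)$, where the delays $D_1,D_2:\mathbb R\to(0,\infty)$ are continuous.

\begin{assumption}\label{as:bounded}
There are constants $\pi_0^*,h>0$ with $\pi_0^*\le D_i(t)\le h$ for $t\ge0$ and $i=1,2$.
\end{assumption}

\begin{assumption}\label{as:monotone}
For $t>0$ and $i=1,2$, the function $\phi_i$ is continuously differentiable and $\phi_i'(t)\ge\pi_2^*$, where $\pi_2^*>0$ is a constant.
\end{assumption}

Both follow from Assumptions 1 and 2 of \cite{bks}. There, the upper bound on $D_i$ is imposed for $t\ge\phi_i^{-1}(0)$, and continuity supplies a bound on the remaining compact interval. The upper bound on $\phi_i'$ assumed in \cite{bks} is not needed here.

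Denote the input acting on the plant and the exact prediction horizon by
\begin{align*}
v(s):=U(\phi_1(s)),\qquad \psi(t):=\phi_1^{-1}(t)-t .
\end{align*}
For $t\ge0$ we have $\psi(t)=D_1(t+\psi(t))\in[\pi_0^*,h]$. Since $\phi_1$ is increasing and maps $[t,t+\psi(t)]$ onto $[\phi_1(t),t]$,
\begin{align}
v(t+\psi(t))=U(t),\qquad \sup_{t\le s\le t+\psi(t)}|v(s)|=\sup_{\phi_1(t)\le\tau\le t}|U(\tau)|. \label{eq:window}
\end{align}

The gains $K$ and $L$ make $A+BK$ and $A-LC$ Hurwitz. The controller estimates the delayed state, advances this estimate to the present, and then advances it over the horizon:
\begin{subequations}
\begin{align}
\dot\xi(t)&=\phi_2'(t)\bigl[A\xi(t)+Bv(\phi_2(t))+L(Y(t)-C\xi(t))\bigr], \label{eq:observer}\\
\hat Z(t)&=e^{AD_2(t)}\xi(t)+\int_{\phi_2(t)}^te^{A(t-s)}Bv(s)\,ds, \label{eq:recon}\\
U(t)&=K\Bigl[e^{A\psi(t)}\hat Z(t)+\int_t^{t+\psi(t)}e^{A(t+\psi(t)-s)}Bv(s)\,ds\Bigr]. \label{eq:exact}
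\end{align}
\end{subequations}
The initial data are $\xi(0)$ and bounded Borel histories of $Z$ on $[\phi_2(0),0]$ and of $U$ at negative times. In a solution, $Z$ and $\xi$ are locally absolutely continuous on $[0,\infty)$, $U$ is Borel and locally bounded, and the differential equations hold almost everywhere.

Solving the plant equation forward and backward from $Z(0)$ gives
\begin{align*}
\bar Z(s):=e^{As}Z(0)+\int_0^se^{A(s-\tau)}Bv(\tau)\,d\tau,\qquad s\ge\phi_2(0),
\end{align*}
which equals $Z(s)$ for $s\ge0$. We call the history \emph{consistent} if $Z=\bar Z$ on $[\phi_2(0),0]$ as well. The observer error relations (68) and (76) of \cite{bks} presuppose consistency. To include all histories, we define
\begin{align*}
\Delta:=\sup_{\phi_2(0)\le s\le0}\bigl|C\bigl(Z(s)-\bar Z(s)\bigr)\bigr|,
\end{align*}
which is zero for a consistent one.

\section{Approximate horizons in the predictor}\label{sec:approx}

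Let $\hat\psi(t)$ approximate $\psi(t)$. When $\hat\psi(t)>\psi(t)$, plain substitution in \eqref{eq:exact} calls for values of $U$ after time $t$, so the implementation must be specified. We replace \eqref{eq:exact} by
\begin{align}
U(t)=K\hat P(t,\hat\psi(t)), \label{eq:law}
\end{align}
where the predictor $\hat P(t,r)$ with horizon $r\ge0$ has either of the causal forms
\begin{subequations}\label{eq:forms}
\begin{align}
\hat P(t,r)&=e^{Ar}\hat Z(t)+r\int_0^1e^{A(1-y)r}Bv(t+y\psi(t))\,dy, \label{eq:formA}\\
\hat P(t,r)&=e^{Ar}\hat Z(t)+\int_t^{t+r}e^{A(t+r-s)}Bv^{t}(s)\,ds. \label{eq:formB}
\end{align}
\end{subequations}

Form \eqref{eq:formA} is the controller analyzed in \cite{bks}, as one reads off from the boundary condition (38c)--(38d) there. It still indexes the stored input by the exact horizon.

Form \eqref{eq:formB} is plain substitution, with the unavailable values filled in. Here $v^t(s)=v(s)$ when $\phi_1(s)\le t$. For later $s$, $v^t$ may be any Borel function bounded in norm by $\sup_{\phi_1(t)\le\tau\le t}|U(\tau)|$, such as zero or the held value $U(t)$. This form needs no inverse of $\phi_1$.

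Both forms give the exact law \eqref{eq:exact} at $r=\psi(t)$. Our theorem, like that of \cite{bks}, concerns all solutions, so its proof does not use their existence. We record it for completeness.

\begin{lemma}[Well-posedness]\label{lem:wp}
Let Assumptions \ref{as:bounded} and \ref{as:monotone} hold, and let $\hat\psi:[0,\infty)\to[0,2h]$ be Borel. With \eqref{eq:formA}, or with \eqref{eq:formB} filled in by zero, the closed loop has a unique solution on $[0,\infty)$ for all initial data.
\end{lemma}

The standard argument is deferred to \ref{app:wp}.

\section{Exponential stability of the closed loop}\label{sec:stability}

As in \cite{bks}, the size of the closed-loop state is measured by
\begin{align*}
\Gamma(t):=|Z(t)|^2+|Z(t)-\hat Z(t)|^2+\sup_{\phi_1(t)\le\tau\le t}|U(\tau)|^2 .
\end{align*}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:bounded} and \ref{as:monotone} hold, and fix $\lambda>0$ such that $A+BK+\lambda I$ and $A-LC+\lambda I$ are Hurwitz. There are $\epsilon^*\in(0,\pi_0^*]$ and $M>0$, depending only on $A,B,C,K,L,\lambda,h,\pi_0^*$, with the following property. If $0\le\epsilon<\epsilon^*$ and
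\begin{align*}
|\psi(t)-\hat\psi(t)|\le\epsilon,\qquad \forall t\ge0,
\end{align*}
then every solution of \eqref{eq:plant}, \eqref{eq:observer}, \eqref{eq:recon}, \eqref{eq:law}, with either predictor in \eqref{eq:forms}, satisfies
\begin{align}
\Gamma(t)\le Me^{-2\lambda t}\bigl(\Gamma(0)+\Delta^2\bigr),\qquad\forall t\ge0. \label{eq:main}
\end{align}
In particular, $\Gamma(t)\le Me^{-2\lambda t}\Gamma(0)$ when the history is consistent.
\end{theorem}

Such a $\lambda$ exists because $A+BK$ and $A-LC$ are Hurwitz. The last assertion therefore contains \cite[Theorem~4]{bks}: for the decreasing rate function $C(\epsilon)$ of that theorem, one may take $2\lambda/(1+\epsilon)$. The case $\epsilon=0$ gives the result for the exact law, \cite[Theorem~1]{bks}.

Numerical and learned horizons are computed on finite intervals. Since Theorem~\ref{thm:main} asks for no continuity of $\hat\psi$, it applies directly when such pieces are joined:

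\begin{corollary}\label{cor:pieces}
In the setting of Theorem~\ref{thm:main}, let $H>0$ be arbitrary and $0\le\epsilon<\epsilon^*$. If on each interval $[kH,(k+1)H)$, $k=0,1,\dots$, the controller uses an approximation $\hat\psi_k$ with $|\psi-\hat\psi_k|\le\epsilon$ there, then \eqref{eq:main} holds with the same $M$ and $\lambda$.
\end{corollary}

Thus the lower bound on $H$ and the loss of $\ln(M)/H$ in the decay rate in \cite[Corollary~1]{bks} are not needed.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use one elementary estimate twice. If $F$ is $A+BK$ or $A-LC$, and $\dot x=Fx+f$ on $[s_0,s]$, then
\begin{align}
e^{\lambda s}|x(s)|\lesssim e^{\lambda s_0}|x(s_0)|+\sup_{s_0\le\tau\le s}e^{\lambda\tau}|f(\tau)|. \label{eq:voc}
\end{align}
This is variation of constants for $e^{\lambda s}x(s)$, since $\|e^{(F+\lambda I)\tau}\|$ is bounded and integrable over $\tau\ge0$.

Take $\epsilon<\pi_0^*$, so that $\psi$ and $\hat\psi$ have values in $[0,2h]$, and note that $\|e^{Ar}\|\lesssim1$ for $|r|\le2h$. Put
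\begin{align*}
E:=Z-\hat Z,\qquad w:=v-KZ,\qquad \gamma:=\sqrt\Gamma,\qquad g:=\sqrt{\Gamma(0)+\Delta^2}.
\end{align*}

\noindent\underline{\textbf{Step 1: The observer error decays.}}
For $s\ge\phi_2(0)$, let $\tilde\xi(s):=\bar Z(s)-\xi(\phi_2^{-1}(s))$. Comparing \eqref{eq:observer} and \eqref{eq:recon} with the differential and integral forms of $\bar Z'=A\bar Z+Bv$ gives
\begin{align*}
\tilde\xi'=(A-LC)\tilde\xi-LC(Z-\bar Z),\qquad E(t)=e^{AD_2(t)}\tilde\xi(\phi_2(t)).
\end{align*}
The forcing term vanishes for $s\ge0$ and has norm at most $\|L\|\Delta$ for $s<0$. The initial value is $\tilde\xi(\phi_2(0))=e^{-AD_2(0)}E(0)$. Since $t\le\phi_2(t)+h$, estimate \eqref{eq:voc} yields
\begin{align}
e^{\lambda t}|E(t)|\lesssim e^{\lambda\phi_2(t)}|\tilde\xi(\phi_2(t))|\lesssim g,\qquad t\ge0. \label{eq:E}
\end{align}

\noindent\underline{\textbf{Step 2: The applied input is close to the nominal feedback.}}
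Fix $t\ge0$. Both predictors in \eqref{eq:forms} are absolutely continuous in $r$, with respective derivatives
\begin{align*}
Ae^{Ar}\hat Z(t)+\int_0^1\bigl(I+(1-y)rA\bigr)e^{A(1-y)r}Bv(t+y\psi(t))\,dy
\qquad\text{and}\qquad A\hat P(t,r)+Bv^t(t+r).
\end{align*}
Here $|\hat Z(t)|\le2\gamma(t)$, and by \eqref{eq:window} every input value involved has norm at most $\gamma(t)$. Hence $|\partial_r\hat P(t,r)|\lesssim\gamma(t)$ for almost every $r\in[0,2h]$. At the exact horizon, variation of constants gives $\hat P(t,\psi(t))=Z(t+\psi(t))-e^{A\psi(t)}E(t)$. Since $v(t+\psi(t))=K\hat P(t,\hat\psi(t))$, we obtain
\begin{align}
|w(t+\psi(t))|=\bigl|K\bigl[\hat P(t,\hat\psi(t))-\hat P(t,\psi(t))-e^{A\psi(t)}E(t)\bigr]\bigr|\lesssim\epsilon\gamma(t)+|E(t)|. \label{eq:w}
\end{align}

\noindent\underline{\textbf{Step 3: Absorbing the horizon error.}}
Fix $T\ge0$. Let $S:=\sup_{0\le t\le T}e^{\lambda t}\gamma(t)$, which is finite, and let $J:=[0,T+\psi(T)]$. We claim that
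\begin{align}
e^{\lambda s}|w(s)|\lesssim g+\epsilon S,\qquad s\in J. \label{eq:claim}
\end{align}
For $0\le s\le\psi(0)\le h$, \eqref{eq:window} gives $|v(s)|\le g$, and then the plant equation gives $|Z(s)|\lesssim g$, so the claim holds. Every other $s\in J$ equals $t+\psi(t)\le t+h$ for some $t\in[0,T]$, and the claim follows from \eqref{eq:E} and \eqref{eq:w}.

The plant equation reads $\dot Z=(A+BK)Z+Bw$. By \eqref{eq:voc}, the bound \eqref{eq:claim} therefore holds with $Z$ in place of $w$, and hence also with $v=KZ+w$. For $0\le t\le T$, the interval $[t,t+\psi(t)]$ lies in $J$, so \eqref{eq:window} and \eqref{eq:E} give
\begin{align*}
e^{\lambda t}\gamma(t)\le e^{\lambda t}|Z(t)|+e^{\lambda t}|E(t)|+\sup_{t\le s\le t+\psi(t)}e^{\lambda s}|v(s)|\lesssim g+\epsilon S .
\end{align*}
Thus $S\le c(g+\epsilon S)$, with $c$ independent of $T$ and $\epsilon$. For $\epsilon<\epsilon^*:=\min\{\pi_0^*,1/(2c)\}$, this gives $S\le2cg$. As $T$ is arbitrary, \eqref{eq:main} holds with $M=4c^2$.
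\end{proof}

The proof also provides an explicit tolerance, as does that of \cite{bks}. Let
\begin{align*}
\ell:=\|K\|e^{2h\|A\|}\bigl(2\|A\|+(1+2h\|A\|)\|B\|\bigr),\qquad
\kappa:=\int_0^\infty e^{\lambda s}\|e^{(A+BK)s}B\|\,ds .
\end{align*}
The derivatives in Step 2 show that the coefficient of $\epsilon\gamma(t)$ in \eqref{eq:w} can be taken to be $\ell$. In Step 3, the coefficients of $\epsilon S$ in the bounds for $w$, $Z$ and $v$ are then $\ell e^{\lambda h}$ times $1$, $\kappa$ and $1+\kappa\|K\|$, respectively. Hence any $\epsilon^*\in(0,\pi_0^*]$ with $\epsilon^*\ell e^{\lambda h}(1+\kappa+\kappa\|K\|)<1$ is admissible, for a suitable $M$.

One can also see why no PDE is required. By variation of constants, the backstepping variable of \cite{krstic,bks} at the point $(x,t)$ equals $w(t+x\psi(t))$. Its transport equation only expresses that a window slides along the single signal $w$, which Step 3 estimates directly.

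\section{Examples}\label{sec:examples}

We show that the two conventions taken from the proof in \cite{bks} cannot be discarded. Let $A=-2$, $B=C=K=L=1$ and $D_1=D_2=1$. Then $A+BK=-1$, $A-LC=-3$ and $\psi=1$, and the delay assumptions hold.

\textit{An inconsistent history:} Use the exact horizon. Take $\xi(0)=0$, $U=0$ at negative times, and $Z(s)=s$ on $[-1,0]$. Then $\hat Z(0)=U(0)=0$, so $\Gamma(0)=0$. For $0<t<1$ we have $Z(t)=0$ and $\dot\xi=-3\xi+t-1$. Hence $\hat Z(t)=e^{-2}\xi(t)<0$ and $\Gamma(t)>0$. For arbitrary histories, the term $\Delta^2$ therefore cannot be dropped from \eqref{eq:main}.

\textit{A noncausal predictor:} Let $\epsilon>0$ and substitute $\hat\psi=1+\epsilon$ for $\psi$ in \eqref{eq:exact}, allowing the integral to use the true future values of $U$. The equation $e^{\mu\epsilon}=\mu+2$ has a root $\mu>0$ by the intermediate value theorem. Define, for all real $t$,
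\begin{align*}
Z(t)=\hat Z(t)=e^{\mu t},\qquad \xi(t)=Z(t-1),\qquad U(t)=Z(t+1+\epsilon).
\end{align*}
The plant equation holds by the choice of $\mu$, the observer is exact, and the predictor returns $Z(t+1+\epsilon)$. This is an unbounded solution with a consistent history. Under the noncausal reading, no positive tolerance makes all solutions decay.

\section{Conclusion}

We proved the stability theorem of \cite{bks} from three facts: the observer error decays on its own, the predictor is Lipschitz in its horizon, and the nominal closed loop has finite gain in an exponentially weighted supremum norm. The argument works in the norm of the statement throughout and uses only variation of constants. Under Assumptions \ref{as:bounded} and \ref{as:monotone}, and for sufficiently small horizon errors, it covers both causal implementations, discontinuous approximate horizons and, with one additional term, arbitrary bounded initial histories.

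\appendix
\section{Proof of Lemma \ref{lem:wp}}\label{app:wp}

\begin{proof}
Apply variation of constants to the plant, and then to the observer in the time variable $s=\phi_2(t)$. Substituting the results into \eqref{eq:recon} and \eqref{eq:forms} gives
\begin{align*}
K\hat P(t,\hat\psi(t))=f_0(t)+\int_0^{t+\psi(t)}k_0(t,s)v(s)\,ds,
\end{align*}
where $f_0$ is determined by the initial data, and $f_0$ and $k_0$ are Borel and bounded on bounded sets. For \eqref{eq:formA}, this uses the substitution $s=t+y\psi(t)$ and the bound $\hat\psi/\psi\le2h/\pi_0^*$.

The part of the integral over $s<\psi(0)$ is also determined by the initial data. In the remaining part, substitute $\theta=\phi_1(s)$, for which $ds/d\theta\le1/\pi_2^*$. The closed loop is then equivalent to a Volterra equation
\begin{align*}
U(t)=f(t)+\int_0^tk(t,\theta)U(\theta)\,d\theta,\qquad t\ge0,
\end{align*}
with $f$ and $k$ Borel and bounded on bounded sets. If $\|k(t,\theta)\|\le b$ for $0\le\theta\le t\le T$, the $j$th power of the integral operator has norm at most $(bT)^j/j!$ on the bounded Borel functions on $[0,T]$. The Neumann series therefore gives a unique solution on every such interval.
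\end{proof}

\end{document}
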